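# Tight Approximation Thresholds for Human-AI Complementarity with Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system based on prediction sets shows a human expert a shortlist of labels and lets the expert choose from it. De Toni et al. proved that, with $L$ labels, the accuracy under the best shortlist is NP-hard to approximate within $L^{1-\varepsilon}$. Hardness of this size requires an expert who is barely better than a random guess. In this paper, we determine how the approximability depends on the expert. If the unaided expert recognizes each label with probability at least $a$, we show that the best polynomial-time approximation factor is
$$1+\Theta\!\left(\frac{(1-a)^2}{a\ln(e/a)}\right)$$
for every fixed $a\in(0,1)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is NP-hard even to tell an improvement of this size over the unaided expert from no improvement at all. Given the hardness of Unique Games, the threshold is $(1+o(1))/(2ea\ln(1/a))$ as $a\to0$. We also extend the theorem of De Toni et al. to experts whose accuracy lies anywhere between $1/L$ and a small constant.

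## 1 Introduction

A classifier can assist a human expert without making the final decision. In the systems of Straitouri et al. [2, 3], the classifier narrows the labels down to a prediction set, and the expert picks one label from that set. The aim is human-AI complementarity: the two together should be more accurate than either is alone.

De Toni et al. [1] asked how to compute the best prediction set. Their main theorem says that, with $L$ labels, the optimal accuracy is NP-hard to approximate within $L^{1-\varepsilon}$ for every $\varepsilon>0$, even if the expert follows a mixture of multinomial logit models (MNLs). (They state it for any factor below $L$. Their proof gives the form used here.)

However, the theorem does not cover competent experts. If the unaided expert has accuracy at least $a$, showing all labels is already a $1/a$-approximation. De Toni et al. observed that their experimental instances were easy, and hypothesized that conditions on the MNL parameters permit better approximations. We settle this question for the condition that the unaided expert recognizes each label with probability at least $a$.

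**Our contributions.** Write $\lambda=\ln(1/a)$. The table compares our results with those obtained by combining the reduction of [1] with known hardness results for independent set. The only previous upper bound in terms of $a$ that we know of is the trivial $1/a$.

| Regime | Previous hardness | New hardness | New algorithm |
|---|---|---|---|
| fixed $a$, $a\to0$ | $\Omega\big(\frac1{a\lambda^2}\big)$ | $\frac{1-o(1)}{4ea\lambda}$ (NP-hard), $\frac{1-o(1)}{2ea\lambda}$ (UG-hard) | $\frac{1+o(1)}{2ea\lambda}$ |
| fixed $a>1/4$ | none | $1+\Omega((1-a)^2)$ (NP-hard) | $1+\frac{(1-a)^2}{a}$ |

Up to constants, the hardness persists if we only ask whether any prediction set beats the unaided expert. We also prove hardness within $a^{-(1-\varepsilon)}$ when $a$ decreases with $L$. The case $a=1/L$ is the theorem of [1].

Finally, given the hardness of Unique Games, we determine what accuracy can be reached efficiently when the optimum is a constant $c$ and $a\to0$. It is $a^{1-2c+o(1)}$ for $c\le1/2$, and $2c-1+o(1)$ for $c>1/2$.

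**Further related work.** Our work draws on the literature on independent sets, two-prover games, and relaxations of vertex cover.

The reduction of [1] starts from the hardness of clique [4, 5]. Bounds for clique in terms of the number of vertices have been refined on both the hardness side [6] and the algorithmic side [7]. Applied to complements of graphs of maximum degree $\Delta$, the reduction produces experts with $a=1/(\Delta+1)$. Independent set in degree-$\Delta$ graphs is hard within $\Omega(\Delta/\log^2\Delta)$ [8, 9], and this is tight up to $\mathrm{poly}(\log\log\Delta)$ factors for fixed $\Delta$ [10]. Our lower bound is larger by a factor of order $\log\Delta$, so it cannot be obtained through that reduction.

Our NP-hardness results for fixed $a$ use the 2-to-1 Games Theorem [13, 14]. The sharp constant uses Khot's Unique Games Conjecture [11], a proof of which was announced in 2026 [12]. The weighted graph in our reduction is a biased long code construction [15, 16], in the form used by Austrin, Khot and Safra [8], with 2-to-1 constraints handled blockwise as in Dinur, Mossel and Regev [17]. What we add is a sharp bound on the nonlinear MNL objective over this graph, and two gadgets that make the full label set optimal.

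Our first algorithm uses the doubling idea of Nemhauser and Trotter [22] and its submodular versions [23, 24]. The second adapts the Gaussian threshold rounding of Karger, Motwani and Sudan [20] and Halperin [21]. An additional thinning step makes its leading constant match the lower bound.

## 2 Prediction Sets for Experts of a Given Accuracy

We use the model of [1], with the feature vector fixed and omitted. An instance consists of a label set $\mathcal Y$ of size $L$, a distribution $f$ of the true label, and a confusion matrix $C$, all with rational entries. Here $C_{zy}$ is the probability that the unaided expert answers $z$ when the truth is $y$. The accuracy under a prediction set $S$ is
$$g(S)=\sum_{y\in S}f_y\,\frac{C_{yy}}{\sum_{z\in S}C_{zy}},\qquad \mathrm{OPT}=\max_{S\subseteq\mathcal Y}g(S).$$
Thus $g(\mathcal Y)$ is the accuracy of the unaided expert. We call an instance **$a$-accurate** if $C_{yy}\ge a$ for all $y$. Throughout, $a\in(0,1)$ is rational, and
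$$\lambda=\ln\frac1a,\qquad \psi(a)=\frac{(1-a)^2}{a(1+\lambda)}.$$

Put $A_{zy}=C_{zy}/C_{yy}$ for $z\ne y$, $A_{yy}=0$, and $A_y(S)=\sum_{z\in S}A_{zy}$. Then
$$g(S)=\sum_{y\in S}\frac{f_y}{1+A_y(S)},$$
and the instance is $a$-accurate exactly when $A_y(\mathcal Y)\le1/a-1$ for all $y$. Every nonnegative matrix $A$ with zero diagonal arises from a confusion matrix.

Randomized algorithms are measured by their expected accuracy. All $o(1)$ terms tend to zero as $a\to0$, uniformly over instances. A problem is *UG-hard* if the gap version of Unique Games reduces to it in polynomial time.

## 3 On the Hardness of Helping an Accurate Expert

We begin by showing that, at every level of accuracy, it is hard to decide whether prediction sets can help at all. Full proofs are deferred to Appendix A.

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for every fixed $a\in(0,1)$, it is NP-hard to distinguish $a$-accurate instances with*
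$$\mathrm{OPT}=g(\mathcal Y)\qquad\text{from those with}\qquad \mathrm{OPT}\ge\big(1+\kappa\,\psi(a)\big)\,g(\mathcal Y).$$

In particular, the gain $\mathrm{OPT}-g(\mathcal Y)$ is NP-hard to approximate within any factor, however close $a$ is to $1$.

The proof spreads the expert's mistakes according to a random walk on a long code graph. The invariance principle and reverse hypercontractivity then bound every quantile of the confusion caused by a prediction set. One extra label makes the full set optimal on negative instances. Without that label, the same construction gives explicit leading constants.

**Theorem 2.** *For fixed small $a$, approximating $\mathrm{OPT}$ on $a$-accurate instances is NP-hard within $\frac{1-o(1)}{4ea\lambda}$ and UG-hard within $\frac{1-o(1)}{2ea\lambda}$.*

The next theorem connects these results for fixed $a$ to the theorem of [1], which is the case $a(L)=1/L$.

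**Theorem 3.** *For every $\varepsilon>0$ there is $a_0>0$ with the following property. Let $a(L)$ be computable in time polynomial in $L$, with $1/L\le a(L)\le a_0$ for all large $L$. Then it is NP-hard to approximate $\mathrm{OPT}$ within $a(L)^{-(1-\varepsilon)}$ on $a(L)$-accurate instances with $L$ labels.*

When $1/a$ is a large enough power of $L$, the proof uses the reduction of [1]. Otherwise it follows the degree reductions of [27, 28] for the graph of Feige et al. [26], with small confusion probabilities taking the place of sparse graphs.

## 4 On the Approximability of the Optimal Prediction Sets

We now match Theorems 1 and 2 with two algorithms.

**An algorithm for strong experts.** The function $g$ is neither monotone nor submodular [1]. It becomes tractable if we separate the labels that earn accuracy from those that cause confusion. Define
$$h(B,S)=\sum_{y\in B}\frac{f_y}{1+A_y(S)},\qquad H(S_1,S_2)=h(S_1,S_2)+h(S_2,S_1).$$

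> **Algorithm 1**
> 1. Find a maximizer $(S_1,S_2)$ of $H$ by submodular function minimization.
> 2. Return the best of $S_1\cap S_2$, $S_1\cup S_2$ and $\mathcal Y$.

**Theorem 4.** *Algorithm 1 runs in deterministic polynomial time. On $a$-accurate instances, its output $S$ satisfies*
$$1-g(S)\le(2-a)(1-\mathrm{OPT})\qquad\text{and}\qquad \mathrm{OPT}\le\Big(1+\frac{(1-a)^2}{a}\Big)g(S).$$

For example, if $a=0.9$ and $\mathrm{OPT}=0.95$, the algorithm achieves accuracy at least $0.945$, whatever the number of labels.

**An algorithm for weak experts.** Consider the following semidefinite program in a unit vector $v_0$ and vectors $v_y$, where $x_y=\langle v_0,v_y\rangle$ and $x_{zy}=\langle v_z,v_y\rangle$:
$$\max\sum_y f_yx_y\quad\text{subject to}\quad x_{yy}=x_y,\quad x_{zy}\ge0,\quad \sum_zA_{zy}x_{zy}\le\lambda^2x_y. \tag{1}$$

> **Algorithm 2** (parameters $\theta\in[\lambda^{-2},1/2]$ and $t>0$)
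> 1. Solve (1) within additive error $\lambda^{-2}$, and let $U=\{y:x_y\ge\theta\}$.
> 2. For $y\in U$, extend $(v_y-x_yv_0)/\sqrt{(1-\theta)x_y}$ to a unit vector $u_y$, using a new coordinate private to $y$.
> 3. Draw a standard Gaussian vector $Z$. Put each $y\in U$ with $\langle Z,u_y\rangle\ge t$ into $S$ independently with probability $\sqrt{x_y}$.
> 4. Return the better of $S$ and $\mathcal Y$.

**Theorem 5.** *Algorithm 2 runs in randomized polynomial time. With suitable parameters, it has the following guarantees on $a$-accurate instances.*

*(i) Its approximation factor is at most $\frac{1+o(1)}{2ea\lambda}$.*

*(ii) For fixed $c\in(0,1/2]$ and sufficiently small $a$, its expected accuracy is at least $a^{1-2c}\lambda^{-8}$ whenever $\mathrm{OPT}\ge c$.*

In the proof, we show that labels $y$ and $z$ that the expert confuses typically receive a negative correlation of size at least about $\sqrt{x_yx_z}$. A label $z$ with large $x_z$ is therefore rarely selected together with $y$, and one with small $x_z$ is usually removed by the thinning. Balancing these two effects gives the constant $e$.

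Together, the theorems determine the thresholds.

**Corollary 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\rho(a)$ and $\rho_{\rm err}(a)$ be the infima of the factors achievable in randomized polynomial time on $a$-accurate instances, for maximizing $g$ and for minimizing $1-g$ respectively. Then, with absolute constants,*
$$\rho(a)=1+\Theta(\psi(a)),\qquad \rho_{\rm err}(a)=1+\Theta(1-a)\qquad\text{for all }a\in(0,1).$$
*If the Unique Games Conjecture holds, then moreover:*

*(i) $\rho(a)=\frac{1+o(1)}{2ea\lambda}$ and $\rho_{\rm err}(a)=2-o(1)$.*

*(ii) For fixed $c\in(0,1)$, the best accuracy that can be guaranteed when $\mathrm{OPT}\ge c$ is $a^{1-2c+o(1)}$ if $c\le1/2$, and $2c-1+o(1)$ if $c>1/2$.*

The lower bound $2-o(1)$ for the error also follows from the hardness of vertex cover [8, 16] and the reduction of [1]. The new part of that statement is the matching algorithm for arbitrary mixtures of MNLs.

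## 5 Discussion and Limitations

**Hardness analysis.** Theorems 1 and 3 and the first half of Theorem 2 do not use the Unique Games Conjecture. With the preprint [12], every UG-hardness statement here becomes an NP-hardness statement. We have not verified that preprint, so we keep the two notions apart. The constant $\kappa$ in our proof is very small. When $a$ decreases with $L$, our bounds match only up to a factor $a^{-\varepsilon}$, and we claim no new bound in terms of $L$ alone.

**Methodology.** The algorithms assume that $f$ and the mixture of MNLs are known. The parameter $a$ is the expert's accuracy on the worst label, which may be well below the average accuracy.

**Evaluation.** Our results are worst-case guarantees, and we report no experiments. The guarantee for Algorithm 2 is asymptotic, whereas the one for Algorithm 1 is explicit for every $a$.

## 6 Conclusions

For every fixed accuracy of the expert, we have determined up to constants how far efficient algorithms must fall short of the optimal prediction set. Given the hardness of Unique Games, we have also found the leading constant for weak experts. For strong experts, nearly optimal sets can be computed efficiently, although deciding whether any set helps remains NP-hard.

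## References

[1] G. De Toni, N. Okati, S. Thejaswi, E. Straitouri, M. Gomez-Rodriguez. Towards human-AI complementarity with prediction sets. arXiv:2405.17544, 2024.

[2] E. Straitouri, L. Wang, N. Okati, M. Gomez-Rodriguez. Improving expert predictions with conformal prediction. ICML, 2023.

[3] E. Straitouri, M. Gomez-Rodriguez. Designing decision support systems using counterfactual prediction sets. ICML, 2024.

[4] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. Acta Mathematica, 1999.

[5] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing, 2007.

[6] S. Khot, A. K. Ponnuswami. Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. ICALP, 2006.

[7] S. Lovett. Approximating independent sets using additive combinatorics. arXiv:2610.25047, 2026.

[8] P. Austrin, S. Khot, M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. Theory of Computing, 2011.

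[9] A. Bhangale, S. Khot. UG-hardness to NP-hardness by losing half. CCC, 2019.

[10] N. Bansal, A. Gupta, G. Guruganesh. On the Lovász theta function for independent sets in sparse graphs. STOC, 2015.

[11] S. Khot. On the power of unique 2-prover 1-round games. STOC, 2002.

[12] OpenAI. The Unique Games Theorem. OpenAI Math Release preprint, 2026.

[13] I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra. Towards a proof of the 2-to-1 games conjecture? STOC, 2018.

[14] S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. Annals of Mathematics, 2023.

[15] I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. Annals of Mathematics, 2005.

[16] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. JCSS, 2008.

[17] I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate coloring. SIAM Journal on Computing, 2009.

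[18] C. Borell. Positivity improving operators and hypercontractivity. Mathematische Zeitschrift, 1982.

[19] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. Israel Journal of Mathematics, 2006.

[20] D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. JACM, 1998.

[21] E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. SIAM Journal on Computing, 2002.

[22] G. Nemhauser, L. Trotter. Vertex packings: structural properties and algorithms. Mathematical Programming, 1975.

[23] S. Iwata, K. Nagano. Submodular function minimization under covering constraints. FOCS, 2009.

[24] V. Kolmogorov. Generalized roof duality and bisubmodular functions. Discrete Applied Mathematics, 2012.

[25] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. JCTB, 2000.

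[26] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. JACM, 1996.

[27] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.

[28] P. Chalermsook, B. Laekhanukit, D. Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. FOCS, 2013.

[29] J. Håstad, S. Khot. Query efficient PCPs with perfect completeness. Theory of Computing, 2005.

[30] N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. Computational Complexity, 1995.

## A Proofs

Scaling $f$ does not change ratios of accuracies, so some reductions specify unnormalized weights.

### A.1 A gap lemma

We use three known results.

A *$b$-to-1 game* is an explicitly given distribution over triples $(u,w,\pi)$, where $u$ is a left vertex, $w$ is a right vertex, and $\pi:[bR]\to[R]$ is exactly $b$-to-1. Its value is the maximum of $\Pr[\pi(\sigma(w))=\sigma(u)]$ over assignments with $\sigma(u)\in[R]$ and $\sigma(w)\in[bR]$.

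**Fact A** [13, 14]. For every $\eta>0$ there is $R$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.

The same statement for $b=1$ is the Unique Games Conjecture.

For rational $q\in(0,1/2)$, let $(s,s')\in\{0,1\}^R\times\{0,1\}^R$ have independent coordinate pairs, equal to $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $q$, $q$, $1-2q$. Each pair has correlation $-r$, where $r=q/(1-q)$. For a function $F$ on a biased cube, let
$$\mathrm{Inf}_i^{\le k}(F)=\sum_{I\ni i,\ |I|\le k}\hat F(I)^2,$$
with coefficients taken in the orthonormal product basis. Let $\Gamma_r(\beta,\mu)$ be the probability that two standard Gaussians with correlation $-r$ lie below their $\beta$-quantile and $\mu$-quantile respectively.

**Fact B** [17]. For every such $q$ and every $\epsilon>0$ there are $k$ and $\tau>0$, independent of $R$, with the following property. If $F,G:\{0,1\}^R\to[0,1]$ satisfy $\min\{\mathrm{Inf}_i^{\le k}(F),\mathrm{Inf}_i^{\le k}(G)\}<\tau$ for all $i$, then
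$$\mathbb E[G(s)F(s')]\ge\Gamma_r(\mathbb EG,\mathbb EF)-\epsilon.$$

The result in [17] concerns symmetric Markov operators on a uniform finite alphabet. It applies because a bit of rational bias is a function of a uniform symbol, and the resulting operator has eigenvalues $1$, $-r$ and $0$.

**Fact C** (reverse hypercontractivity [18, 19]). $\Gamma_r(\beta,\mu)\ge(\beta\mu)^{1/(1-r)}$.

Let $E$ be a symmetric distribution on pairs of distinct labels. Write $f$ for its marginal, $P(y,z)=E(y,z)/f_y$ for its transition kernel, and $E(S,S)$ for the probability that both labels lie in $S$. For $D>0$, the matrix $A_{zy}=DP(y,z)$ defines a $\frac1{1+D}$-accurate instance with objective
$$g_D(S)=\sum_{y\in S}\frac{f_y}{1+DP(y,S)}\ \ge\ f(S)-D\,E(S,S). \tag{2}$$
The inequality follows from $1/(1+x)\ge1-x$.

**Lemma 7.** *Fix $b\in\{1,2\}$ and rationals $D,\delta>0$ and $c\in(0,1)$ with $q:=1-(1-c)^b<1/2$. There is $\eta>0$ such that, for each fixed $R$, a polynomial-time reduction maps $b$-to-1 games to distributions $E$ as above, with these properties.*

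*(Yes) If the value is at least $1-\eta$, some set $I$ has $f(I)=c$ and $E(I,I)\le\delta$.*

*(No) If the value is at most $\eta$, every set $S$ has $g_D(S)\le\dfrac{D^{2q-1}}{1-q}+\delta$.*

*Proof.* The labels are triples $(w,\xi,j)$, where $w$ is a right vertex of positive probability, $\xi\in\{0,1\}^{bR}$, and $j\in[K]$ for a large constant $K$. We draw $y=(w,\xi,j)$ and $z=(w',\xi',j')$ as follows.

1. Draw $u$, and then draw $(w,\pi)$ and $(w',\pi')$ independently given $u$.
2. Independently draw $(s,s')$ as above.
3. For each $i\in[R]$, set $\xi$ to zero on $\pi^{-1}(i)$ if $s_i=0$. If $s_i=1$, fill this block with independent $c$-biased bits conditioned on not all being zero. Generate $\xi'$ from $(\pi',s')$ in the same way, independently.
4. Draw a uniform pair of distinct indices $j,j'$.

This distribution is symmetric and has $y\ne z$. Given $(u,w,\pi)$, the bits of $\xi$ are independent and $c$-biased.

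*Yes case.* Let $\sigma$ be an assignment of value at least $1-\eta$, and let $I=\{(w,\xi,j):\xi_{\sigma(w)}=1\}$. Then $f(I)=c$. If both sampled constraints hold and $y,z\in I$, then $s_{\sigma(u)}=s'_{\sigma(u)}=1$, which is impossible. Hence $E(I,I)\le2\eta$.

*No case.* Fix $S$ and define
$$F_u(s)=\Pr[y\in S\mid u,s],\qquad M_u(s)=\mathbb E[F_u(s')\mid s].$$
Drawing $j'$ uniformly and independently of $j$ changes each $P(y,S)$ by at most $1/K$. After this change, $y$ and $z$ are independent given $(u,s)$, so $\Pr[z\in S\mid y]=\mathbb E[M_u(s)\mid y]$. The function $x\mapsto1/(1+Dx)$ is convex and $D$-Lipschitz on $[0,\infty)$. Jensen's inequality therefore gives
$$g_D(S)\le\frac DK+\mathbb E_u\,\mathbb E_s\,\frac{F_u(s)}{1+DM_u(s)}. \tag{3}$$

Take a small $\epsilon>0$, with $k,\tau$ from Fact B. Call $u$ *influential* if $\mathrm{Inf}_i^{\le k}(F_u)\ge\tau$ for some $i$.

Suppose $u$ is not influential. Let $\mu=\mathbb EF_u$, which we may assume is positive, and let $Q$ be the nondecreasing quantile function of $M_u(s)$. For $\beta\in(0,1]$, let $G$ be the $[0,1]$-valued function of mean $\beta$ that selects the lowest values of $M_u$. Facts B and C give
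$$\beta\,Q(\beta)\ \ge\ \mathbb E[G(s)M_u(s)]\ \ge\ (\beta\mu)^{1+\gamma}-\epsilon,\qquad \gamma=\frac{q}{1-2q}.$$
Thus $Q(\beta)\ge\beta^\gamma\mu^{1+\gamma}-\sqrt\epsilon$ whenever $\beta\ge\sqrt\epsilon$.

With $M_u$ held fixed, the inner expectation in (3) is largest when the numerator, a $[0,1]$-valued function of mean $\mu$, selects the lowest values of $M_u$. Therefore
$$\mathbb E_s\frac{F_u(s)}{1+DM_u(s)}\le\int_0^\mu\frac{d\beta}{1+DQ(\beta)}\le(D+1)\sqrt\epsilon+\int_0^\mu\frac{d\beta}{1+D\beta^\gamma\mu^{1+\gamma}}.$$
We have $1+x\ge x^{1-2q}$ for $x\ge0$, together with $\gamma(1-2q)=q$ and $(1+\gamma)(1-2q)=1-q$. So the last integral is at most
$$D^{2q-1}\mu^{q-1}\int_0^\mu\beta^{-q}\,d\beta=\frac{D^{2q-1}}{1-q}.$$

It remains to show that few $u$ are influential. Put
$$F_w(\xi)=\Pr_j[(w,\xi,j)\in S],\qquad F_{w,\pi}(s)=\mathbb E[F_w(\xi)\mid w,\pi,s].$$
Then $F_u=\mathbb E[F_{w,\pi}\mid u]$. Conditioning on $s$ is an $L^2$ contraction. It acts independently on the blocks and preserves means, so it maps the basis function indexed by $J\subseteq[bR]$ to a multiple of the one indexed by $\pi(J)$. Consequently, for each $J'\subseteq[R]$,
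$$\hat F_{w,\pi}(J')^2\le\sum_{J:\,\pi(J)=J'}\hat F_w(J)^2,$$
and hence
$$\mathrm{Inf}_i^{\le k}(F_{w,\pi})\le\sum_{l\in\pi^{-1}(i)}\mathrm{Inf}_l^{\le2k}(F_w).$$

Assign to each influential $u$ a coordinate $i$ that witnesses this property. Influences are convex and at most $1$. So, with probability at least $\tau/2$ over $(w,\pi)$ given $u$, we have $\mathrm{Inf}_i^{\le k}(F_{w,\pi})\ge\tau/2$. In that event, $\pi^{-1}(i)$ meets the list
$$\{l:\mathrm{Inf}_l^{\le2k}(F_w)\ge\tau/4\}.$$
This list has at most $8k/\tau$ elements, since the influences sum to at most $2k$. Assigning to each $w$ a random element of its list, when the list is nonempty, shows that
$$\Pr[u\text{ is influential}]\cdot\frac{\tau^2}{16k}\le\eta.$$

Substituting into (3), we obtain
$$g_D(S)\le\frac{D^{2q-1}}{1-q}+\frac DK+(D+1)\sqrt\epsilon+\frac{16k\eta}{\tau^2}.$$
Choose $K$, then $\epsilon$, then $\eta\le\delta/2$, so that each of the last three terms is at most $\delta/3$. ∎

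### A.2 Proof of Theorem 1

We give one construction for small $a$ and another that works for all $a$.

**Small $a$.** Apply Lemma 7 with $b=2$, $D=(1/a-1)/2$, $\delta=a^2$, and a rational $c=(1+o(1))/(4\lambda)$. Then $q=(1+o(1))/(2\lambda)$. In the No case, $g_D\le\omega$ for a rational number $\omega=(2e+o(1))a$.

Keep $A_{zy}=DP(y,z)$ on the old labels, and add a label $*$ of weight $\omega$. Set $A_{*y}=D$ and $A_{y*}=0$ for every old label $y$. The instance is $a$-accurate, and $g(\mathcal Y)=\omega+a$.

First consider a set $S$ that contains $*$, and let $T=\mathcal Y\setminus S$. By convexity and $1/(1+D)\le2a$,
$$\frac1{1+2D-Dx}\le a+ax\qquad(0\le x\le1).$$
Since $\sum_yf_yP(y,T)=f(T)$, it follows that
$$g(S)\le\omega+a\big(1-f(T)\big)+af(T)=g(\mathcal Y).$$

A set $S$ that omits $*$ has $g(S)=g_D(S)$. In the No case this is at most $\omega$, so $\mathrm{OPT}=g(\mathcal Y)$. In the Yes case, (2) gives
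$$\frac{\mathrm{OPT}}{g(\mathcal Y)}\ge\frac{c-D\delta}{\omega+a}=\frac{1-o(1)}{4(2e+1)a\lambda}.$$
This is at least $1+\psi(a)/52$ for all $a$ below some absolute constant $a_1>0$.

**All $a$.** Apply Lemma 7 with $b=2$, $c=1/8$, $D=2^{10}$ and $\delta=2^{-21}$. Here $q<1/4$, so the No case gives $g_D\le1/24+\delta<1/16$. By (2), every set $T$ then satisfies
$$E(T,T)\ge2^{-10}\big(f(T)-\tfrac1{16}\big). \tag{4}$$

Set
$$\epsilon=2^{-18}(1-a),\qquad \epsilon'=2^{-11}\epsilon,\qquad m=1-\epsilon-2\epsilon^2,\qquad W=\frac{m(1-\epsilon'/16)}{\epsilon'}.$$
Define an instance on the old labels and one new label $*$:

- An old label $y$ has weight $f_y/(1-\epsilon)$. Its column has $C_{yy}=1-\epsilon$, $C_{zy}=\epsilon P(y,z)$ for old $z\ne y$, and $C_{*y}=0$.
- The label $*$ has weight $W/(1-\epsilon')$. Its column has $C_{**}=1-\epsilon'$ and $C_{y*}=\epsilon'f_y$.

The instance is $(1-\epsilon)$-accurate, hence $a$-accurate. Also $g(\mathcal Y)=1+W\le2^{12}/\epsilon$.

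Adding $*$ to a set never decreases $g$. It therefore suffices to consider deleting a set $T$ of old labels. With $\nu=f(T)$ and the sum taken over old labels,
$$g(\mathcal Y\setminus T)=\sum_{y\notin T}\frac{f_y}{1-\epsilon P(y,T)}+\frac{W}{1-\epsilon'\nu}.$$
Use $\frac1{1-x}=1+x+\frac{x^2}{1-x}$ and $\sum_{y\notin T}f_yP(y,T)=\nu-E(T,T)$. The first sum equals $1-\nu+\epsilon(\nu-E(T,T))$ plus a remainder in $[0,2\epsilon^2\nu]$. By the choice of $m$ and $W$,
$$g(\mathcal Y\setminus T)-g(\mathcal Y)=\frac{m\epsilon'\nu\,(\nu-\frac1{16})}{1-\epsilon'\nu}-\epsilon E(T,T)-\zeta,\qquad 0\le\zeta\le2\epsilon^2\nu. \tag{5}$$

In the No case, (5) is nonpositive if $\nu\le1/16$. If $\nu>1/16$, its first term is at most $2\epsilon'(\nu-1/16)$, which is at most $\epsilon E(T,T)$ by (4). Hence $\mathrm{OPT}=g(\mathcal Y)$.

In the Yes case, take $T=I$, so that $\nu=1/8$. Since $m\ge1/2$ and $\epsilon\le2^{-18}$, the expression in (5) is at least
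$$(2^{-19}-2^{-21}-2^{-20})\,\epsilon=2^{-21}\epsilon.$$
Therefore
$$\mathrm{OPT}\ge(1+2^{-33}\epsilon^2)\,g(\mathcal Y). \tag{6}$$
For $a\ge a_1$ we have $2^{-33}\epsilon^2=2^{-69}(1-a)^2\ge2^{-69}a_1\psi(a)$. The theorem follows with $\kappa=2^{-69}a_1$. ∎

### A.3 Proof of Theorem 2

Apply Lemma 7 with $D=1/a-1$, $\delta=a^2$, and a rational $c=(1+o(1))/(2b\lambda)$. The instance with objective $g_D$ is $a$-accurate, and $q=(1+o(1))/(2\lambda)$.

In the Yes case, (2) gives $\mathrm{OPT}\ge c-a=(1-o(1))/(2b\lambda)$. In the No case,
$$\mathrm{OPT}\le\frac{D^{2q-1}}{1-q}+a^2=(e+o(1))\,a.$$
The ratio is $(1-o(1))/(2bea\lambda)$. Taking $b=2$ gives the NP-hardness statement, and taking $b=1$ gives the UG-hardness statement. ∎

### A.4 Proof of Theorem 3

We prove hardness within $a^{-(1-2\varepsilon)}$, which suffices because $\varepsilon$ is arbitrary. We start from a 3SAT formula of size $n$.

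**A reduction of size polynomial in $n/a$.** By [4, 29], there are constants $k,V,s$, with $0<2s<1$ and $V\le(2s)^{-\varepsilon}$, and a nonadaptive PCP verifier with the following properties. It uses $O(\log n)$ random bits, reads $k$ bits, and has at most $V$ accepting answers per random string. It has perfect completeness and soundness $s$.

Put $D=1/a-1$, and let $t$ be the least integer with $(2s)^t\le1/D$. Repeat the verifier along a $t$-vertex walk on a constant-degree expander whose nontrivial normalized eigenvalues have absolute value at most $s$. The repeated verifier uses $O(\log n+t)$ random bits and has soundness $(2s)^t$ [30].

Create one label for each pair consisting of a walk and an accepting assignment to the positions it reads. Give each label weight $V^{-t}$ divided by the number of walks, so that the total weight is at most $1$. There are at most $(n/a)^K$ labels, for an integer constant $K$.

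Let $X_{i,\beta}$ be the set of labels that assign bit $\beta$ to position $i$. For all $y\in X_{i,\beta}$ and $z\in X_{i,1-\beta}$, add $D/(kt\,|X_{i,1-\beta}|)$ to $A_{zy}$. Each label reads at most $kt$ positions, so $A_y(\mathcal Y)\le D$.

If the formula is satisfiable, the labels consistent with a correct proof cause no confusion among themselves. Hence $\mathrm{OPT}\ge V^{-t}$.

Suppose it is unsatisfiable, and fix $S$. Let $\phi_{i,\beta}$ be the density of $S$ in $X_{i,\beta}$, taken to be $0$ if that set is empty. Define a proof $\Pi$ by letting $\Pi_i$ be a bit $\beta$ that maximizes $\phi_{i,\beta}$. The labels consistent with $\Pi$ have total weight at most $(2s)^t\le1/D$.

Every other $y\in S$ lies in some $X_{i,\beta}$ with $\beta\ne\Pi_i$, and then
$$A_y(S)\ge\frac{D\phi_{i,\Pi_i}}{kt}\ge\frac{D\phi_{i,\beta}}{kt}.$$
The labels of $S\cap X_{i,\beta}$ therefore contribute at most $f(X_{i,\beta})\,kt/D$. Summing over $i$ gives $g(S)\le(1+k^2t^2)/D$.

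The gap is at least $DV^{-t}/(1+k^2t^2)$. Since $V^t\le(D/2s)^\varepsilon$ and $t=O(\log D)$, this exceeds $a^{-(1-2\varepsilon)}$ for all $a\le a_0(\varepsilon)$.

**Matching the number of labels.** By [5], the formula also reduces in polynomial time to an $N$-vertex graph whose clique number has a gap of $N^{1-\varepsilon}$ between the satisfiable and unsatisfiable cases. Set $L=(nN^{\lceil1/\varepsilon\rceil})^K$ and $a=a(L)$.

If $1/a\le N^{\lceil1/\varepsilon\rceil}$, the instance above has at most $L$ labels.

Otherwise, let $j=\lfloor\log_N(1/a)\rfloor$, so that $a^{-(1-\varepsilon)}\le N^j\le1/a\le L$. Take the $j$-th strong power of the graph, which raises its clique number to the power $j$, and apply the reduction of [1]. That reduction has uniform $f$ and $A_{zy}=1$ exactly for distinct nonadjacent vertices. Its optimum is the clique number divided by the number of vertices [1]. The resulting instance is $N^{-j}$-accurate, hence $a$-accurate, and its gap is $N^{j(1-\varepsilon)}>a^{-(1-2\varepsilon)}$.

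In either case, pad to $L$ labels with labels of weight zero that are involved in no confusion. ∎

### A.5 Proof of Theorem 4

Write $\varphi_y(S)=1/(1+A_y(S))\in[a,1]$. We claim that
$$h(B,S)+h(B',S')\le h(B\cup B',S\cap S')+h(B\cap B',S\cup S'). \tag{7}$$
We compare the coefficients of $f_y$. If $y\in B\cap B'$, convexity of $1/(1+x)$ gives
$$\varphi_y(S)+\varphi_y(S')\le\varphi_y(S\cap S')+\varphi_y(S\cup S').$$
If $y$ lies in exactly one of $B$ and $B'$, we use that $\varphi_y$ is nonincreasing. If it lies in neither, both coefficients vanish.

Applying (7) to both terms of $H$ yields
$$H(S_1,S_2)+H(S_1',S_2')\le H(S_1\cup S_1',S_2\cap S_2')+H(S_1\cap S_1',S_2\cup S_2'). \tag{8}$$
So $-H$ is submodular as a function of the subset $S_1\sqcup(\mathcal Y\setminus S_2)$ of two disjoint copies of $\mathcal Y$. It can therefore be minimized in polynomial time [25].

Let $(S_1,S_2)$ maximize $H$, and put $I=S_1\cap S_2$ and $J=S_1\cup S_2$. Since $H$ is symmetric, (8) with $(S_1',S_2')=(S_2,S_1)$ shows that $(I,J)$ is also a maximizer. Since $H(S,S)=2g(S)$,
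$$2\,\mathrm{OPT}\le H(I,J)\le f(I)+f(J)\le2-f(J\setminus I).$$
Hence $f(J\setminus I)\le2(1-\mathrm{OPT})$. Moreover,
$$H(I,J)-g(I)-g(J)=\sum_{y\in J\setminus I}f_y\big(\varphi_y(I)-\varphi_y(J)\big)\le(1-a)f(J\setminus I).$$
The output $S$ therefore satisfies
$$g(S)\ge\frac{g(I)+g(J)}2\ge\mathrm{OPT}-(1-a)(1-\mathrm{OPT}),$$
which is the first claim. The second follows from $1-\mathrm{OPT}\le1-a$ and $g(S)\ge g(\mathcal Y)\ge a$. ∎

### A.6 Proof of Theorem 5

We assume that $a$ is sufficiently small. As usual, we describe the rounding in real arithmetic. Polynomially many bits of precision make the resulting errors negligible.

Let $S^*$ be optimal, and let $S'=\{y\in S^*:A_y(S^*)\le\lambda^2\}$. The labels of $S^*\setminus S'$ contribute at most $\lambda^{-2}$ to $g(S^*)$, so $f(S')\ge\mathrm{OPT}-\lambda^{-2}$. Setting $v_y=v_0$ on $S'$ and $v_y=0$ elsewhere is feasible for (1). The computed solution therefore has
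$$\sum_yf_yx_y\ge\mathrm{OPT}-2\lambda^{-2}. \tag{9}$$

Feasibility implies $0\le x_y\le1$ and $\|v_y-x_yv_0\|^2=x_y(1-x_y)$, so Step 2 is well defined. For distinct $y,z\in U$,
$$\langle u_z,u_y\rangle=\frac{x_{zy}-x_zx_y}{(1-\theta)\sqrt{x_zx_y}}.$$

Fix $y\in U$. Call $z\in U\setminus\{y\}$ *exceptional* if $x_{zy}>x_zx_y/\lambda$. Such a label has $x_{zy}>\lambda^{-3}x_y$. By the constraints of (1), the exceptional labels have total weight $\sum_zA_{zy}\le\lambda^5$. Every other $z\in U\setminus\{y\}$ has $\langle u_z,u_y\rangle=-r$ with
$$r\ge\Big(1-\frac1\lambda\Big)\frac{\sqrt{x_zx_y}}{1-\theta}. \tag{10}$$

Let $\bar\Phi$ be the standard Gaussian upper tail, and put $p=\bar\Phi(t)$. Then $\Pr[y\in S]=p\sqrt{x_y}$. For nonexceptional $z$, write
$$\langle Z,u_z\rangle=-r\langle Z,u_y\rangle+\sqrt{1-r^2}\,Z',$$
where $Z'$ is a standard Gaussian independent of $\langle Z,u_y\rangle$. This gives
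$$\Pr[z\in S\mid y\in S]\le\sqrt{x_z}\;\bar\Phi\!\left(t\sqrt{\frac{1+r}{1-r}}\right), \tag{11}$$
with the right side read as $0$ if $r=1$.

Suppose that these conditional probabilities are all at most $B_y$. Since $A_y(\mathcal Y)\le1/a$, Jensen's inequality conditional on $y\in S$ gives
$$\mathbb E\,\frac{\mathbf 1[y\in S]}{1+A_y(S)}\ge\frac{p\sqrt{x_y}}{1+\lambda^5+B_y/a}. \tag{12}$$

**(i)** Take $\theta=\lambda^{-2}$, and choose $t$ so that $p=a\lambda^7$. Then $\Lambda:=(1-1/\lambda)t^2=(2-o(1))\lambda$.

We have $\sqrt{(1+r)/(1-r)}\ge1+r$, and $\bar\Phi(t+w)\le e^{-tw}\bar\Phi(t)$ for $w\ge0$. By (10) and (11), every nonexceptional $z$ satisfies
$$\Pr[z\in S\mid y\in S]\le p\sqrt{x_z}\,e^{-\Lambda\sqrt{x_zx_y}}\le\frac{p}{e\Lambda\sqrt{x_y}}.$$
The last step uses $we^{-w}\le1/e$. Thus (12) is at least
$$\frac{a\lambda^7\,x_y}{(1+\lambda^5)\sqrt{x_y}+\lambda^7/(e\Lambda)}\ge(1-o(1))\,2ea\lambda\,x_y.$$
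Labels outside $U$ contribute at most $\lambda^{-2}$ to the left side of (9). Hence
$$\mathbb E\,g(S)\ge(1-o(1))\,2ea\lambda\,\big(\mathrm{OPT}-3\lambda^{-2}\big).$$
If $\mathrm{OPT}\ge1/(2e\lambda)$, this proves the claim. Otherwise $g(\mathcal Y)\ge a\ge2ea\lambda\,\mathrm{OPT}$.

**(ii)** Take $\theta=c-3\lambda^{-2}$. Since $\sum_yf_yx_y\le\theta+f(U)$, inequality (9) gives $f(U)\ge\lambda^{-2}$. Put
$$r_0=\Big(1-\frac1\lambda\Big)\frac{\theta}{1-\theta},\qquad t^2=2\lambda\,\frac{1-r_0}{1+r_0}=2\lambda(1-2c)+O(1).$$
By (10) and (11), we may take $B_y=\bar\Phi(\sqrt{2\lambda})\le a$. Also
$$p=\Omega\!\left(\frac{e^{-t^2/2}}{1+t}\right)=\Omega\big(a^{1-2c}\lambda^{-1/2}\big).$$
Summing (12) over $U$ with weights $f_y$ gives, for sufficiently small $a$,
$$\mathbb E\,g(S)\ge\frac{\lambda^{-2}\,p\sqrt\theta}{2+\lambda^5}\ge a^{1-2c}\lambda^{-8}.\qquad∎$$

### A.7 Proof of Corollary 6

For fixed $a$, the gaps used below are additive constants. Since $0\le g\le1$, an algorithm whose expected accuracy exceeds the No threshold by a constant also exceeds it with constant probability. The hardness results therefore apply to randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

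The lower bound on $\rho(a)$ is Theorem 1. The upper bound follows from Theorem 5(i) for $a$ below an absolute constant, and from Theorem 4 for the remaining $a$.

Theorem 4 also gives $\rho_{\rm err}(a)\le2-a$. For the lower bound, normalize the weights in the second construction of Section A.2. The unaided error $e_0=1-g(\mathcal Y)$ is at most $\epsilon$, and it is optimal in the No case. In the Yes case, (6) shows that the optimal error is at most
$$e_0-2^{-34}\epsilon^2\le(1-2^{-34}\epsilon)\,e_0.$$
Hence $\rho_{\rm err}(a)\ge1+2^{-52}(1-a)$.

Now assume the Unique Games Conjecture. The asymptotic value of $\rho(a)$ follows from Theorems 2 and 5(i). The accuracies in part (ii) are attained by Theorem 5(ii) and by Theorem 4, which implies $g(S)\ge2\,\mathrm{OPT}-1$. It remains to show that they cannot be exceeded.

For $c<1/2$, apply Lemma 7 with $b=1$, $D=1/a-1$, and a rational bias $c'\in(c,c+1/\lambda)$. Choose $\delta\le a$ small enough that $c'-D\delta\ge c$. It is then hard to distinguish
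$$\mathrm{OPT}\ge c\qquad\text{from}\qquad \mathrm{OPT}\le2D^{2c'-1}+a=O(a^{1-2c}). \tag{13}$$
For $c=1/2$, the upper bound $a^{o(1)}$ is trivial.

For $c>1/2$, fix a small $\gamma>0$ and take the instances of (13) for the value $1/2-\gamma$. Add a label that is involved in no confusion and has rational probability $m\in[2c-1+2\gamma,\,2c-1+3\gamma]$. Scale the other probabilities by $1-m$. Yes instances have
$$\mathrm{OPT}\ge m+(1-m)(\tfrac12-\gamma)\ge c,$$
and No instances have $\mathrm{OPT}\le2c-1+3\gamma+o(1)$.

Finally, (13) for the value $1/2-\gamma$ gives $\rho_{\rm err}(a)\ge(1-o(1))/(1/2+\gamma)$. Letting $\gamma\to0$ completes both parts. ∎
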